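\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\SOL}{\mathit{SOL}}
\newcommand{\CON}{\mathit{CON}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\nuc}[1]{\mbox{$\parallel\!\leadsto${\rm #1}}}
\newcommand{\collapse}{\mbox{${\rm NP}\subseteq{\rm P/poly}$}}

\title{Compilability of Abduction and Constraint Satisfaction\\
over Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In diagnosis, the description of a system is available long before the
observations, and can be preprocessed. We determine for which constraint
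languages this makes reasoning tractable. We consider three problems: checking
a fixed theory against varying constraints; finding an assignment to the
hypotheses that explains a set of observed values, when one exists; and deciding
whether some explanation is within a given weight, for fixed weights written in
unary. For all finite languages over all finite domains, each of them either
becomes polynomial after a preprocessing with polynomial-size result, or is
NP-hard and admits no such preprocessing unless \collapse. The same holds for
the existence of explanations if the language, together with the observable
values, is a core. Except for the weighted problem, we also prove that the
border is decidable, and that on its tractable side it is enough to store
polynomially many models of the theory.
\end{abstract}

\tableofcontents

\section{Introduction}

An abductive reasoner is given a theory describing a system and some facts
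observed about it. It looks for assumptions that agree with the theory and make
the observed facts follow from it. The observations are new at every run, but
the theory seldom changes. We can therefore afford a long computation on the
theory, provided that it is done once and its result is small enough to be kept.

\begin{example}
Each station of a radio network is either silent or uses one of three channels.
Two linked stations are either both silent or on different channels. A lamp
tells whether a station is active, and the signals of the lamps feed a circuit
of parity gates. We read some of the signals, and want a state of the stations
that accounts for them.

This is NP-hard, since explaining one lit lamp may require coloring a graph.
The possible readings may also be too many for their answers to be tabulated.
Preprocessing nevertheless works. We color each connected group of stations in
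advance, if possible, and what is left is a system of linear equations.

Now let linked stations be switched on and off independently. The readings then
select an arbitrary induced subgraph to be colored, and the previous method
fails.
\end{example}

Two similar ways of describing a system may thus behave differently under
preprocessing. In this example the hard part of the theory is easy to recognize.
In general it is not, and the result of preprocessing may be any data structure
at all. We ask which kinds of theories can be compiled, and into what.

Eiter and Gottlob~\cite{EG} located propositional abduction at the second level
of the polynomial hierarchy. Creignou and Zanuttini~\cite{CZ} and Nordh and
Zanuttini~\cite{NZ} classified its restrictions to Boolean constraint languages,
without preprocessing. Cadoli {\em et al.}~\cite{CDLS} developed a complexity
theory of preprocessing. Liberatore and Schaerf~\cite{LS} used it to show that
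abduction from general and Horn theories remains hard when the theory and the
hypotheses are compiled. Their reductions attach to each clause a variable that
lets the observations turn it on. This requires a language in which such guarded
clauses can be written, and the first network above is not of this kind.

Over arbitrary finite domains, Bulatov~\cite{Bul} and Zhuk~\cite{Zhuk} proved
that the satisfiability problem of every finite language is polynomial or
NP-complete. Jonsson, Lagerkvist, and Osipov~\cite{JLO} considered instances
mixing two languages, with few constraints from the second and no preprocessing.
Berkholz, Mengel, and Wilhelm~\cite{BMW} characterized the languages that can be
compiled into specific targets, such as decomposable circuits. We know of no
classification for arbitrary finite domains in which the target is unrestricted.

In this paper we give such a classification. For all finite languages, each of
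the following problems is either compilable, or NP-hard and not compilable
unless \collapse:
\begin{itemize}
\item consistency of a fixed theory with varying constraints
(Theorem~\ref{consistency});
\item finding an explanation of a set of observed values, when one exists
(Theorem~\ref{search});
\item deciding whether an explanation exists, provided that the language and the
observable values form a core; this holds, for example, if theories can state
that a variable has a given value (Theorem~\ref{existence});
\item deciding whether an explanation within a given weight exists, the weights
being fixed and written in unary (Theorem~\ref{penalization}).
\end{itemize}

For the first three problems the criterion is decidable. The positive side also
has a uniform shape. Unless \collapse, if any polynomial-size data structure
makes one of the first two problems tractable, then so does this one: {\em for
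each variable and each value it can take, store one model of the theory in which
it takes that value}. For the third problem, one model for each pair of such
choices is enough.

The proofs use the theorem of Bulatov and Zhuk, and other results stated in
Section~\ref{complexity}, as black boxes. Three earlier ideas should also be
credited. Encoding a Boolean variable by the table of a polymorphism is a
standard reduction~\cite{BBKO}. Shrinking domains by combining an unknown
solution with a known one goes back to Mar\'oti~\cite{Mar}, and is used
in~\cite{Bul}. Representing a theory by some of its models was proposed by Kautz,
Kearns, and Selman~\cite{KKS} and by Khardon and Roth~\cite{KR}. Unlike their
characteristic models, ours are always polynomially many, and do not determine
the theory.

\section{Preliminaries}

We fix a finite domain $D$, a finite set $\Gamma$ of relations over $D$, called
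the {\em language}, and a set $O \subseteq D$ of {\em observable values}. None
of these is part of the input.

A {\em theory} $T$ consists of a finite nonempty set $V$ of variables and a set
of constraints $R(\bar x)$, where $R \in \Gamma$ and $\bar x$ is a tuple of not
necessarily distinct variables. A {\em model} is an assignment $s \in D^V$
satisfying all constraints. An instance of abduction is made of a theory $T$, a
set $H \subseteq V$ of {\em hypotheses}, and a set $M$ of {\em manifestations},
which are atoms $x=a$ with $x \in V$ and $a \in O$. A manifestation may mention
a hypothesis. We define:
\begin{align*}
\CON(H,T) &= \{ h \in D^H \mid \mbox{some model of $T$ extends $h$} \},\\
\SOL(H,M,T) &= \{ h \in \CON(H,T) \mid
 \mbox{all models of $T$ extending $h$ satisfy $M$} \}.
\end{align*}
The elements of $\SOL(H,M,T)$ are the {\em explanations} of $M$.

This is the symmetric form of abduction~\cite{CZ}, in which a hypothesis can be
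given any value. Requiring all hypotheses to be assigned does not affect
existence, since a partial explanation can be completed along a model.
In~\cite{LS} a Boolean hypothesis $x$ can only be assumed true. For languages
containing implication, as those of~\cite{LS} do, this is expressed by adding
$x' \rightarrow x$ and making the new variable $x'$ a hypothesis in place of $x$.

\begin{example}
\label{radio}
For the first radio network we take $D=\{0,1,2,3,4\}$, where $2,3,4$ are the
channels, and $O=\{0,1\}$. The language has three relations:
\begin{align*}
\mathit{link} &= \{(0,0)\} \cup \{(a,b) \mid a,b \in \{2,3,4\},\ a \neq b\},\\
\mathit{lamp} &= \{(0,0),(2,1),(3,1),(4,1)\},\\
\mathit{xor} &= \{(a,b,c) \in \{0,1\}^3 \mid a+b \equiv c \pmod 2\}.
\end{align*}
\end{example}

We study four problems. Each has a fixed part, which can be preprocessed, and a
varying part.

\begin{description}
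\item[Consistency:] $T$ is fixed. The varying part is a set $J$ of constraints
on $V$, taken from a second finite language $\Delta$ over $D$. Is $T \cup J$
satisfiable?

\item[Search:] $T$ and $H$ are fixed, and $M$ varies. Output an explanation of
$M$. If there is none, any output is accepted.

\item[Existence:] $T$ and $H$ are fixed, and $M$ varies. Does $M$ have an
explanation?

\item[Penalization:] $T$, $H$, and nonnegative integers $w(v,a)$ for $v \in H$
and $a \in D$, written in unary, are fixed. The set $M$ and an integer $k$ vary.
Does $M$ have an explanation $h$ whose weight $\sum_{v \in H} w(v,h_v)$ is at
most $k$?
\end{description}

All four are trivial after preprocessing if $T$ has no model. When giving
algorithms with preprocessing, we assume that it has one.

\begin{definition}[Sample]
A {\em sample} of $S \subseteq D^V$ is a set of at most $|D||V|$ elements of $S$
that has the same projection as $S$ on every single variable. A sample of a
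theory is a sample of its set of models.
\end{definition}

A sample of a theory always exists, and can be computed in polynomial time with
an NP oracle.

\section{Complexity and Compilability}
\label{complexity}

A problem is {\em compilable} if there are a function $F$, whose result has size
polynomial in that of its argument, and a polynomial-time algorithm that solves
the instance with fixed part $x$ and varying part $y$ when given $F(x)$ and $y$.
The time needed to compute $F$ is not bounded. Negative results are expressed by
hardness for the non-uniform compilability class \nuc{NP} of~\cite{CDLS}. All of
ours start from one problem.

\begin{description}
\item[Completion:] the fixed part is a set $\Phi$ of triples of Boolean
variables and a set $U$ of these variables. The varying part is an assignment
$\alpha: U \rightarrow \{0,1\}$. Can $\alpha$ be extended so that the values in
each triple sum to $1$?
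\end{description}

By Cook's theorem and the gadgets of Schaefer~\cite{Sch}, every
nondeterministic circuit can be translated into such a $\Phi$, with $U$
representing its inputs. Completion is therefore \nuc{NP}-hard. If it is
compilable then \collapse, and the polynomial hierarchy collapses~\cite{KL}.

We say that a decision problem is {\em hard with preprocessing} if there is a
polynomial-time many-one reduction from Completion to it in which the new fixed
part depends only on $\Phi$ and $U$. This implies \nuc{NP}-hardness. We say the
same of Search if there is such a reduction to Existence, and the explanations
of the instances it produces can be recognized in polynomial time. A problem
that is hard with preprocessing is NP-hard, and is not compilable unless
\collapse.

The positive results need some algebra. Operations are applied to tuples
coordinatewise. An operation {\em preserves} a relation if it maps tuples of the
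relation to a tuple of the relation. It is {\em idempotent} if
$p(x,\ldots,x)=x$. It is {\em cyclic} if it is idempotent, has arity $n \geq 2$,
and satisfies $p(x_1,\ldots,x_n)=p(x_2,\ldots,x_n,x_1)$.

An {\em algebra} is a set with an indexed family of operations. A {\em trivial
factor} of an algebra is a pair $B_0,B_1$ of disjoint nonempty subsets such that
each operation $p$ has an argument $i$ with
\[
p(B_{j_1},\ldots,B_{j_n}) \subseteq B_{j_i}
\qquad \mbox{for all } j_1,\ldots,j_n \in \{0,1\}.
\]
This argument is unique, and we say that $p$ {\em selects} it.

\begin{fact}[\cite{Tay,BJ,BK}]
\label{cyclic}
Consider finitely many finite algebras with the same operation symbols, all
operations being idempotent. If none has a trivial factor, then some term defines
a cyclic operation in all of them.
\end{fact}

The cited result is about one algebra, and we apply it to the product. Indeed,
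let $B_0,B_1$ be a trivial factor of $A \times A'$. If their projections on $A$
are disjoint, they are a trivial factor of $A$. If both contain $a$, the sets
$\{a' \mid (a,a') \in B_j\}$ are a trivial factor of $A'$.

A {\em sort} is a finite set with a cyclic operation. We use the dichotomy
theorem in a form in which each variable ranges over a sort of its own.

\begin{fact}[\cite{Bul,Zhuk}]
\label{dichotomy}
Fix finitely many sorts, with operations of the same arity. Fix finitely many
relations, each contained in a product of sorts and preserved by their operations
acting coordinatewise. Satisfiability of constraints over these relations is
decidable in polynomial time.
\end{fact}

This follows from the version with one sort by letting all variables range over
the product of the sorts, with constraints only reading the appropriate
component. Constraints $x=a$ can always be included, by idempotence.

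The last fact is only needed in Section~\ref{weights}. A {\em cost function} maps
tuples over a finite domain to nonnegative integers or $\infty$. A relation is
identified with the function that is $0$ on it and $\infty$ elsewhere. An
instance over a set of cost functions is a sum of such functions applied to
variables.

\begin{fact}[\cite{TZ,KO,KKR}]
\label{valued}
Let $\Lambda$ be a finite set of cost functions containing all one-element unary
relations. Assume that a cyclic operation preserves the set of tuples on which
each function is finite, and the set of minimizers of each instance with a finite
minimum. Then the minimum of an instance can be computed in polynomial time.
\end{fact}

In the terms of these papers, the operation is in the support of a fractional
polymorphism~\cite{TZ}. A cyclic fractional polymorphism then exists~\cite{KO}.
This implies tractability~\cite{KKR}, since feasibility is tractable by
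Fact~\ref{dichotomy}.

\section{Compilability of Abduction: No Ordering}

We first describe the method in a form that does not depend on the specific
problem. We then apply it to Consistency, Search, and Existence.

\subsection{The Method}

The effect of the varying part is to replace some conditions by stronger ones.
We call {\em switch} a pair $(G,R)$ of relations with
$G \subseteq R \subseteq D^k$. The relation $R$ is what is required when the
switch is off, and $G$ is what is required when it is on. A constraint that does
not vary is a switch $(R,R)$.

Let $\G$ be a family of switches, possibly infinite. A {\em polymorphism} of $\G$
is an operation on $D$ preserving both relations of every switch.

\begin{definition}[Safe Operation]
A binary polymorphism $f$ is {\em safe} if $f(g,r) \in G$ for all
$(G,R) \in \G$, $g \in G$, and $r \in R$.
\end{definition}

A safe operation combines a solution of the actual instance with a solution found
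in advance, with the switches off, into another solution of the actual instance.
The question is whether this can take the hard choices from the second solution.
The following definition describes the case in which it cannot.

\begin{definition}[Blocked Family]
A {\em coloring} of $\G$ is a function $\chi$ from its binary polymorphisms to
$\{0,1\}$ such that, for every ternary polymorphism $p$,
\[
\chi(p(x,y,y)) + \chi(p(y,x,y)) + \chi(p(y,y,x)) = 1,
\]
where the three expressions are read as operations of $(x,y)$. The family is
{\em blocked} if it has a coloring that gives $1$ to all safe operations.
\end{definition}

Color $1$ can be read as ``behaves like the first projection''. Exchanging the
arguments of a polymorphism $f$ changes its color. Indeed, taking
$p(x,y,z)=f(x,x)$ shows that $f(y,y)$ has color $0$. Taking $p(x,y,z)=f(x,y)$
then gives $\chi(f(x,y))+\chi(f(y,x))=1$.

We begin with hardness. Given an instance of Completion and a finite
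$\G_0 \subseteq \G$, we create a table of variables $u[a,b]$ for each variable
$u$ of $\Phi$, and a table $\tau[a,b,c]$ for each triple $\tau=(u_1,u_2,u_3)$,
where $a,b,c \in D$. We make the identifications
\[
\tau[a,b,b]=u_1[a,b], \qquad \tau[b,a,b]=u_2[a,b], \qquad \tau[b,b,a]=u_3[a,b].
\]
A table indexed by tuples denotes a tuple of variables, taken coordinatewise. We
define two sets of constraints.
\begin{itemize}
\item $K$ states that all tables are polymorphisms of $\G_0$. For each switch of
$\G_0$ and each of its two relations $Q$, it contains $Q(u[q_1,q_2])$ and
$Q(\tau[q_1,q_2,q_3])$ for all $u$, $\tau$, and $q_1,q_2,q_3 \in Q$.
\item $K_\alpha$ contains, for all $u \in U$, $(G,R) \in \G_0$, $g \in G$, and
$r \in R$, the constraint $G(u[g,r])$ if $\alpha(u)=1$, and $G(u[r,g])$ if
$\alpha(u)=0$.
\end{itemize}
Both sets have linear size, and $K$ does not depend on $\alpha$. Each constraint
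$G(\bar x)$ of $K_\alpha$ strengthens a constraint $R(\bar x)$ of $K$ that comes
from the same switch.

\begin{lemma}
\label{tables}
If $\G$ is blocked and $\G_0$ is a sufficiently large finite subfamily, then
$K \cup K_\alpha$ is satisfiable if and only if $\alpha$ extends to a solution of
$\Phi$.
\end{lemma}

\begin{proof}
There are finitely many operations of arity at most three. For each one that is
not a polymorphism of $\G$, and each binary one that is not safe, we require
$\G_0$ to contain a switch showing this.

Let a solution of $\Phi$ extend $\alpha$. Fill the table of $u$ with the first
projection if $u$ is true, and with the second otherwise. Fill the table of a
triple with the projection on its true position. This respects the
identifications and satisfies $K \cup K_\alpha$.

Conversely, in a solution of $K \cup K_\alpha$ all tables are polymorphisms of
$\G$. Take a coloring that gives $1$ to the safe operations, and assign to each
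$u$ the color of its table. By the identifications, each triple sums to $1$. If
$\alpha(u)=1$, the table of $u$ is safe and has color $1$. If $\alpha(u)=0$, it
is safe after exchanging its arguments, and has color $0$.
\end{proof}

We now turn to families that are not blocked. Let $S \subseteq D^V$ be a nonempty
set preserved by the polymorphisms of $\G$. A {\em move} is a map
$s \mapsto f(s,t)$ on $D^V$, where $f$ is safe and $t \in S$. An operation on
$D^V$ is {\em derived} if it is a composition of moves and polymorphisms. A
derived operation acts on each variable separately, but possibly in a different
way on different variables. The definition of safety gives the following
property.
\begin{quote}
(P) If $(G,R) \in \G$ and all elements of $S$ satisfy $R(\bar x)$, then derived
operations preserve the set of assignments satisfying $G(\bar x)$.
\end{quote}

The next lemma is the central step. It shows that moves can shrink the domains
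until a cyclic operation appears.

\begin{lemma}
\label{shrink}
Let $\G$ not be blocked. There is a finite set of sorts, with operations of the
same arity, for which the following holds. Given a sample of any $S$ as above, we
can compute in polynomial time a map $e$ and a sort $(L_v,c_v)$ for each
$v \in V$, with $L_v \subseteq D$, such that:
\begin{enumerate}
\item $e$ is a composition of moves, and $L_v$ is the projection of $e(S)$ on $v$;
\item the operation $c=(c_v)_{v \in V}$ on $\prod_v L_v$ is the restriction of a
derived operation.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_v$ be the projection of $S$ on $v$, and $N=|D|!$. The $N$-th power $d$ of
any map from $D$ to $D$ satisfies $d \circ d=d$. The $N$-th power of a
permutation of a subset of $D$ is the identity. The proof has three parts.

\medskip\noindent
{\em 1. The domains.} We maintain a composition of moves $e=(e_v)_{v \in V}$ with
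$e \circ e=e$, stored as one table for each variable, and let
$L_v=e_v(A_v) \subseteq A_v$. Initially $e$ is the identity.

Suppose that, for some safe $f$, some $t$ in the sample, and some $v$, the map
$x \mapsto e_v(f(x,t_v))$ is not injective on $L_v$. We replace $e$ with
$(e \circ m \circ e)^N$, where $m$ is the move given by $f$ and $t$. No set $L_u$
grows, and $L_v$ becomes smaller. The process therefore stops within $|D||V|$
steps. Since the sample exhibits all values of $A_v$, at the end
\begin{equation}
\label{permutes}
x \mapsto e_v(f(x,a)) \mbox{ permutes } L_v,
\quad \mbox{for all $v$, all safe $f$, and all } a \in A_v.
\end{equation}

\medskip\noindent
{\em 2. The algebras.} For a polymorphism $p$, let $p^\circ(x)=p(x,\ldots,x)$.
The operation $(x,y) \mapsto p^\circ(x)$ is safe, so $e_v \circ p^\circ$ permutes
$L_v$. As a result,
\[
p^v = (e_v \circ p^\circ)^{N-1} \circ e_v \circ p
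\]
is an idempotent operation on $L_v$. Moreover, $(p^v)_{v \in V}$ is the
restriction of a derived operation. We regard $L_v$ as an algebra with one
operation $p^v$ for each polymorphism $p$.

Assume that this algebra has a trivial factor $B_0,B_1$. Let $\chi(f)=1$ if $f^v$
selects its first argument, and $\chi(f)=0$ otherwise. If $f$ is obtained from a
ternary $p$ by substituting $x$ and $y$ for its arguments, then
$f^\circ=p^\circ$, and $f^v$ is obtained from $p^v$ by the same substitution.
Since $p^v$ selects exactly one argument, $\chi$ is a coloring.

As $\G$ is not blocked, some safe $f$ has color $0$. Take $a \in B_1$. The map
$x \mapsto f^v(x,a)$ sends $B_0 \cup B_1$ into $B_1$, and is therefore not
injective. By (\ref{permutes}), it is a composition of permutations of $L_v$.
This contradiction shows that there is no trivial factor.

\medskip\noindent
{\em 3. The cyclic operation.} The algebra of $v$ is determined by the set $L_v$
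and the map $e_v$. Only finitely many algebras can thus be obtained, over all
choices of $V$, $S$, and the sample. By Fact~\ref{cyclic}, a single term is cyclic
in all of them. Let $c_v$ be the operation it defines on $L_v$. It can be looked
up in a fixed finite table indexed by $L_v$ and $e_v$. The operation $c$ is a
composition of operations $(p^v)_{v \in V}$, and is therefore the restriction of
a derived operation.
\end{proof}

\subsection{Consistency}

Let $\C(\Gamma,\Delta)$ contain the switch $(R,R)$ for each $R \in \Gamma$, and
the switch $(G,D^k)$ for each $k$-ary $G \in \Delta$. This family is finite, so
whether it is blocked can be decided by exhaustive search.

\begin{theorem}
\label{consistency}
Let $\Gamma$ and $\Delta$ be finite languages over a finite domain. If
$\C(\Gamma,\Delta)$ is blocked, Consistency is hard with preprocessing, and is
\nuc{NP}-complete. Otherwise, it can be solved in polynomial time given any
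sample of $T$.
\end{theorem}

\begin{proof}
In the first case we use Lemma~\ref{tables}. The constraints from the switches
$(R,R)$ are all in $K$, and form $T$. The constraints from $\Delta$ form $J$.
Those with relation $D^k$ are dropped. Membership holds because the problem is in
NP.

In the second case, apply Lemma~\ref{shrink} to the models of $T$. By (P),
derived operations preserve each single constraint of $T \cup J$. If $s$
satisfies $T \cup J$, so does $e(s)$. We can therefore restrict each variable $v$
to $L_v$. Each restricted constraint, seen as a relation on its distinct
variables, is preserved by $c$. Only finitely many relations over the sorts arise
in this way, and Fact~\ref{dichotomy} applies.
\end{proof}

\subsection{Finding Explanations}

In abduction, a whole theory acts as a switch on its hypotheses. Let
$\A(\Gamma,O)$ be the family of all pairs
\[
(\,\SOL(H,M,T),\ \CON(H,T)\,),
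\]
over all instances. It contains $(R,R)$ for each $R \in \Gamma$ and $(\{a\},D)$
for each $a \in O$. Although it is infinite, the part that matters can be
computed.

\begin{lemma}
\label{decidable}
Given $D$, $\Gamma$, and $O$, it is decidable whether $\A(\Gamma,O)$ is blocked.
\end{lemma}

\begin{proof}
It is enough to recognize the polymorphisms of arity $n \leq 3$ and the safe
operations. Let $p$ preserve $\Gamma$, so that it preserves all sets $\CON(H,T)$.
A counterexample to either property consists of an instance and of
$h_1,\ldots,h_n \in \CON(H,T)$ such that $h_i$ is an explanation for all
$i \in I$, while $p(h_1,\ldots,h_n)$ is not. Here $I=\{1,\ldots,n\}$ for being a
polymorphism, and $I=\{1\}$ for being safe.

Extend each $h_i$ to a model $s_i$. Extend $p(h_1,\ldots,h_n)$ to a model $s_0$
violating $M$. Merge any two variables that have equal values in each of
$s_0,\ldots,s_n$, and let a merged variable be a hypothesis if one of its members
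is. Each $s_i$ is still a model. Since models of the new theory give models of the
old one, $s_i$ still restricts to an explanation for $i \in I$. The model $s_0$
still violates $M$, and equals $p(s_1,\ldots,s_n)$ on the hypotheses. We have
obtained a counterexample with at most $|D|^4$ variables, and these can be
enumerated.
\end{proof}

Theorem~\ref{consistency} does not apply directly. The relations $\SOL(H,M,T)$
have unbounded arity, and even membership in them may be intractable. We get
around this by finding an explanation without ever testing one.

The tool is a new instance built from the given one. Let $T^{(n)}$ be made of $n$
copies of $T$ that share the variables occurring in $M$ and are otherwise
disjoint. Its hypotheses $H^{(n)}$ are all copies of the hypotheses. Consider an
assignment to $H^{(n)}$ whose part on each copy extends to a model of $T \cup M$.
It is consistent with $T^{(n)}$, since these models agree on the shared
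variables. It also has the following two properties.
\begin{quote}
(E1) If its part on some copy explains $M$ in $T$, then it explains $M$ in
$T^{(n)}$.

(E2) If it explains $M$ in $T^{(n)}$ and has the same part $h$ on all copies,
then $h$ explains $M$ in $T$.
\end{quote}
The first holds because a model of $T^{(n)}$ restricts to a model of each copy.
The second holds because a model of $T$ that extends $h$ and violates $M$ could be
repeated on all copies.

\begin{lemma}
\label{absorb}
Let $\A(\Gamma,O)$ not be blocked. Apply Lemma~\ref{shrink} to the models of $T$,
and let $n$ be the arity of $c$. Let $s_1,\ldots,s_n \in \prod_v L_v$ be models of
$T \cup M$. If $s_1$ restricts to an explanation of $M$, so does
$c(s_1,\ldots,s_n)$.
\end{lemma}

\begin{proof}
A derived operation for $T$ gives an operation on the assignments of $T^{(n)}$,
which acts on each copy of $v$ as the original one acts on $v$. This operation is
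derived for $T^{(n)}$. Indeed, a polymorphism remains the same polymorphism, and a
move using the model $t$ becomes the move using $t$ repeated on all copies. By
(P), the operation obtained from $c$ in this way preserves the property of
restricting to an explanation of $M$ in $T^{(n)}$.

For $i=1,\ldots,n$, let $\sigma_i$ assign $s_{i+j}$ to the $j$-th copy, with
indices modulo $n$. Some copy receives $s_1$, so $\sigma_i$ restricts to an
explanation by (E1). The same is then true of $c(\sigma_1,\ldots,\sigma_n)$. Its
part on the $j$-th copy is $c(s_{1+j},\ldots,s_{n+j})$, which equals
$c(s_1,\ldots,s_n)$ because $c$ is cyclic. The claim follows from (E2).
\end{proof}

One good argument is thus enough for $c$ to produce a good result. This tells
which values are safe to choose, even if no explanation is known.

\begin{theorem}
\label{search}
Let $\Gamma$ be a finite language over a finite domain $D$, and $O \subseteq D$.
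If $\A(\Gamma,O)$ is blocked, Search and Existence are hard with preprocessing.
Otherwise, Search can be solved in polynomial time given any sample of $T$, even
if $H$ belongs to the varying part. Which case holds is decidable.
\end{theorem}

\begin{proof}
Decidability is Lemma~\ref{decidable}. Assume that the family is blocked, and fix
an instance $(H_0,M_0,T_0)$ defining each switch of the subfamily in
Lemma~\ref{tables}. Let $H$ be the set of the variables of the tables. For each
constraint of $K$, add to $T$ a copy of the theory $T_0$ of its switch, in which
$H_0$ is replaced by the variables of the constraint and the other variables are
new. Put in $M$ the corresponding copy of $M_0$ whenever $K \cup K_\alpha$
requires the relation $G$ of that switch on those variables.

The copies only share hypotheses, so they are independent once these are
assigned. The explanations of $M$ are therefore exactly the solutions of
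$K \cup K_\alpha$, which can be recognized in polynomial time. Neither $T$ nor
$H$ depends on $\alpha$. This proves hardness.

Now assume that the family is not blocked, and apply Lemma~\ref{shrink} to the
models of $T$. We choose the values of the variables one at a time. Let $Y$ be the
set of models of $T \cup M$ in $\prod_v L_v$ that agree with the choices made so
far. It is defined by constraints preserved by $c$. By Fact~\ref{dichotomy}, we
can compute its projection $Y_v$ on any variable in polynomial time. If $Y$ is
empty at the start, we stop.

Call {\em ideal} of $Y_v$ a nonempty $I \subseteq Y_v$ such that
$c_v(I,Y_v,\ldots,Y_v) \subseteq I$. The set $Y_v$ is an ideal. If $I$ and $I'$
are ideals containing $a$ and $a'$ respectively, then $c_v(a,a',\ldots,a')$ is in
both, by cyclicity. Hence $I \cap I'$ is an ideal, and there is a least one. It
can be found in constant time from $Y_v$. The algorithm gives the next variable
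$v$ any value in the least ideal of $Y_v$.

Let $X$ be the set of models that restrict to an explanation. We show that, if
$X$ is not empty, $X \cap Y$ is never empty. At the start, $e(X) \subseteq X \cap Y$
by (P). At each step, the projection of $X \cap Y$ on $v$ is an ideal of $Y_v$, by
Lemma~\ref{absorb}. It therefore contains the least ideal, and in particular the
chosen value. At the end $Y$ contains a single model, whose restriction to $H$ is
an explanation.
\end{proof}

The same proofs tell when preprocessing is actually needed.

\begin{corollary}
Consider Consistency with the family $\C(\Gamma,\Delta)$, or Search with the
family $\A(\Gamma,O)$. If the family has no coloring, the problem is polynomial
without preprocessing. If it has a coloring but is not blocked, the problem is
NP-hard and compilable.
\end{corollary}

\begin{proof}
When $U$ is empty, Lemma~\ref{tables} only needs some coloring. This gives
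NP-hardness. If there is no coloring, repeat the proof of Lemma~\ref{shrink} with
$A_v=D$, using only the safe operations that ignore their second argument. These
moves need no model, and suffice to define the operations $p^v$. A trivial factor
would yield a coloring, so none exists. The two algorithms then work without a
sample.
\end{proof}

\begin{example}
We check that the language of Example~\ref{radio} is not blocked. Divide $D$ into
the classes $\{0\}$, $\{1\}$, and $\{2,3,4\}$. Let $f(x,y)$ be $y$ if $x$ and $y$
are in the same class, and $x$ otherwise. Let $p(x,y,z)$ be the first argument
whose class occurs an odd number of times among the three. Both operations
preserve $\Gamma$, and
\[
p(x,y,y)=x, \qquad p(y,x,y)=p(y,y,x)=f(x,y).
\]
Let the model $s$ extend an explanation of $M$. Let $s'$ be a model of $T \cup M$,
and $s''$ a model agreeing with $s'$ on $H$. Then $p(s,s',s'')$ agrees with $s$ on
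$H$, and thus satisfies $M$. Since $p(a,a,z)=z$ for $a \in O$, also $s''$
satisfies $M$. Every nonempty $\SOL(H,M,T)$ is therefore the projection of the
models of $T \cup M$.

It follows that $p$ is a polymorphism of $\A(\Gamma,O)$, and that $f$ is safe,
because $f(a,y)=a$ for $a \in O$. The equations above force $\chi(f)=0$ in every
coloring.
\end{example}

\subsection{Existence of Explanations}

The algorithm for Search returns a candidate that is correct if any is. To decide
existence, it remains to check that this candidate entails the manifestations.

We say that $(\Gamma,O)$ is a {\em core} if every unary operation that preserves
$\Gamma$ and fixes the values in $O$ is a permutation. This is the case if all
values are observable, or if $\Gamma$ contains all relations $\{a\}$. It is also
the case in Example~\ref{radio}. We denote by $S_{x,b}$ the set of models of $T$ in
which $x=b$.

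\begin{theorem}
\label{existence}
Let $(\Gamma,O)$ be a core. If $\A(\Gamma,O)$ is blocked, Existence is hard with
preprocessing. Otherwise, it can be solved in polynomial time given a sample of
each set $S_{x,b}$.
\end{theorem}

\begin{proof}
Hardness is part of Theorem~\ref{search}. Assume that $\A=\A(\Gamma,O)$ is not
blocked. Let $\A^+$ be obtained by adding the switches $(\{b\},\{b\})$ for all
$b \in D$.

We first show that $\A^+$ is not blocked. If $p$ is a polymorphism of $\A$, then
$p^\circ$ is a permutation, and its inverse is one of its powers. Hence
$\bar p=(p^\circ)^{-1} \circ p$ is an idempotent polymorphism of $\A$, that is, a
polymorphism of $\A^+$. The map $p \mapsto \bar p$ commutes with the substitution
of variables for arguments, and sends safe operations to safe operations. If a
coloring $\chi$ showed that $\A^+$ is blocked, $f \mapsto \chi(\bar f)$ would show
the same of $\A$.

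The given samples contain a sample of $T$, and we run the algorithm of
Theorem~\ref{search}. If it stops with $Y$ empty, there is no explanation.
Otherwise it returns some $h \in \CON(H,T)$, and we have to decide whether $h$ is
an explanation.

For each atom $x=a$ of $M$ and each $b \neq a$ such that $S_{x,b}$ is not empty,
we run the following test. The set $S_{x,b}$ is preserved by the polymorphisms of
$\A^+$. Apply Lemma~\ref{shrink} to $\A^+$ and $S_{x,b}$, obtaining a new map $e$
and new sets $L_v$, with $L_x=\{b\}$. Since $e$ acts on each variable separately,
it can be applied to $h$. The test succeeds if $T$ has a model in $\prod_v L_v$
that extends $e(h)$. By (P) and Fact~\ref{dichotomy}, this is decidable in
polynomial time.

If $h$ is an explanation, so is each $e(h)$, by (P). No model extending $e(h)$ has
$x=b$, and all tests fail. If $h$ is not an explanation, it extends to some
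$s \in S_{x,b}$ with $x$ and $b$ as above. Then $e(s)$ makes the corresponding test
succeed.
\end{proof}

Without the assumption of being a core, Theorem~\ref{search} still shows that
Existence is either hard with preprocessing or in coNP given a sample. The second
case cannot in general be improved to polynomial time.

\begin{example}
\label{noncore}
Let the domain contain $0$, $1$, $*$, a value $\mathit{off}$, and three channels,
with $O=\{0,1,\mathit{off}\}$. The only relation links a control $z \in \{0,1,*\}$
with two stations. Either both stations are off, or both use channels, which must
differ if $z=1$.

Search is easy: give each hypothesis the value prescribed by $M$, if any, and
otherwise $1$ if it is a control and $\mathit{off}$ if it is not. Call this
assignment $h'$, and assume that an explanation $h$ exists. Then $h'$ is
consistent, as all stations can be off. Any variable other than a station can be
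changed to $*$, so $M$ mentions it only if it is a hypothesis. Suppose that a model
extending $h'$ gives a channel to a station mentioned in $M$. The connected group
of this station contains no hypothesis, and every control that is $1$ in $h$ is $1$
in $h'$. The channels of the group can then be copied into a model that extends $h$
and sets the other controls to $*$, a contradiction.

Existence, instead, is not compilable unless \collapse. Link every two of $m$
stations through a control of their own, and let the controls be the hypotheses.
Let $M$ set the controls according to the edges of a graph, and state that one
station is off. An explanation exists exactly when the graph is not 3-colorable.
\end{example}

\section{Compilability of Abduction: Penalization}
\label{weights}

Moves do not preserve weights, so the domains have to be reduced in another way. On
the other hand, weights can be used to exclude values, which allows us to reduce
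the domains as far as the optimal explanations permit. No assumption on $\Gamma$ or
$O$ is needed in this section.

Let $\OPT(H,M,T,w)$ be the set of explanations of minimum weight. A nonempty
$L \subseteq D$ is {\em controllable} if there are $T$, $H$, $w$, a hypothesis $v$,
and a set $M_a$ for each $a \in L$, such that $\OPT(H,M_a,T,w)$ is not empty and
all its elements give $v$ the value $a$. In words, the manifestations can drive
$v$ to any value of $L$.

\begin{lemma}
\label{lists}
For every satisfiable $T$ and all $H$ and $w$, there are controllable sets $L_v$,
for $v \in H$, such that every $M$ having an explanation has an optimal one in
$\prod_{v \in H} L_v$.
\end{lemma}

\begin{proof}
Take sets $L_v \subseteq D$ that are minimal with the latter property. They are not
empty, since $M=\emptyset$ has an explanation. By minimality, for each $a \in L_v$
there is an $M_a$ that has explanations, and whose optimal explanations in the
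product all give $v$ the value $a$. Add $1$ to the weight of each value outside
these sets. The new optimal explanations are the old ones that lie in the product,
which shows that $L_v$ is controllable.
\end{proof}

Let $D^*$ be the disjoint union of the controllable sets, which we call its
{\em parts}. An {\em optimal relation} is a nonempty set $\OPT(H,M,T,w)$ that is
contained in a given product of controllable sets, regarded as a relation over
$D^*$. Each of its coordinates lies in one part. Every nonempty subset of a part is
an optimal relation, defined by one variable and no constraints.

Let $\W$ be the family over $D^*$ containing $(P,P)$ for each optimal relation $P$,
and $(\{a\},L)$ for each part $L$ and each $a \in L$. The polymorphisms of $\W$ make
each part an algebra with idempotent operations.

\begin{lemma}
\label{weighted-hard}
If some part has a trivial factor, Penalization is hard with preprocessing.
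\end{lemma}

\begin{proof}
Give color $1$ to the binary polymorphisms that select their first argument on this
factor. This is a coloring. A safe operation is the first projection on each part,
so $\W$ is blocked. Apply Lemma~\ref{tables}, with a subfamily containing all
switches $(\{a\},L)$.

An entry of a table occurs in a constraint only if its indices are all in the same
part, and it is then confined to that part. We can therefore regard the constrained
entries as variables over $D$, and we make them hypotheses. All relations of $K$ are
optimal relations. For each constraint of $K$ we add a copy of an instance defining
its relation, with its weights and manifestations, as in Theorem~\ref{search}.

The constraints of $K_\alpha$ that are not already in $K$ concern the entries
$u[a,b]$ with $u \in U$ and $a,b$ in a common part $L$. Such an entry is required to
be $a$ if $\alpha(u)=1$, and $b$ otherwise. For each such entry we add a copy of the
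instance showing that $L$ is controllable, with its hypotheses and weights, and
identify its variable $v$ with the entry. Its manifestations are $M_a$ or $M_b$,
according to $\alpha(u)$.

Weights given to the same variable are added. Let $k$ be the sum of the minimum
weights of all copies, each of which is a constant. As the copies only share
hypotheses, an assignment is an explanation of weight at most $k$ exactly when it is
an optimal explanation in each copy. One exists if and only if $K \cup K_\alpha$ is
satisfiable. Only $M$ and $k$ depend on $\alpha$.
\end{proof}

If no part has a trivial factor, Fact~\ref{cyclic} gives a polymorphism $c$ of $\W$
that is cyclic on each part. We redefine $c$ to be a fixed element when its
arguments are not all in the same part. It is then cyclic on $D^*$, and still
preserves the optimal relations. In this case entailment reduces to consistency.

\begin{lemma}
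\label{uniform}
Assume that no part has a trivial factor, and let $L_v$ be controllable for each
$v \in H$. If $M$ has an explanation in $\prod_{v \in H} L_v$, then every element of
this product that extends to a model of $T \cup M$ is an explanation.
\end{lemma}

\begin{proof}
Assume otherwise. Among the elements of the product that extend to models of
$T \cup M$, choose an explanation $h$ and a non-explanation $h'$ that differ on as
few variables as possible. No third element of $B=\prod_v \{h_v,h'_v\}$ extends to
a model of $T \cup M$, since it could replace one of the two. Let $u$ be a variable
on which they differ. It does not occur in $M$.

Let $n$ be the arity of $c$, and consider $T^{(n)}$. By (E1) and (E2), its
explanations that lie in $B$ on each copy are those that assign $h$ or $h'$ to every
copy, and $h$ to at least one. On all copies of each hypothesis $v$, give weight $2$
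to the values outside $\{h_v,h'_v\}$. Give weight $1$ to the value $h_u$ on the copies
of $u$, and $0$ to everything else. The optimal explanations are the $n$ assignments
that give $h$ to exactly one copy and $h'$ to the others.

They form an optimal relation. Applying $c$ to them, in order, gives the same
assignment on all copies, by cyclicity. The result is not in the relation, a
contradiction.
\end{proof}

\begin{theorem}
\label{penalization}
For every finite language $\Gamma$ over a finite domain $D$ and every
$O \subseteq D$, Penalization (with weights in unary) is compilable or hard with
preprocessing.
\end{theorem}

\begin{proof}
By Lemma~\ref{weighted-hard}, we can assume that no part has a trivial factor. We
show that the problem is then compilable.

Let $L_v$, for $v \in H$, be given by Lemma~\ref{lists}. We store the list of the
manifestations that, taken alone, have an explanation in $\prod_{v \in H} L_v$. If
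$M$ contains any other atom, it has no explanation in the product, and therefore
none at all. Otherwise, apply Lemma~\ref{uniform} to each atom of $M$. The
explanations of $M$ in the product are exactly the elements that extend to models of
$T \cup M$.

Let $W$ be the sum of all weights. Define $w'$ on all variables as follows. For
$v \in H$, let $w'(v,a)$ be $w(v,a)$ if $a \in L_v$, and $W+1$ otherwise. For
$v \notin H$, let it be $0$. The answer is positive if and only if $T \cup M$ has a
model whose weight under $w'$ is at most $\min(k,W)$.

When all variables are hypotheses, the explanations of $M$ are the models of
$T \cup M$. A second application of Lemma~\ref{lists}, to $T$, $V$, and $w'$, thus
gives controllable sets $L'_v$ for all $v \in V$ to which this minimization can be
restricted, whatever $M$ is. We store these sets as well.

What remains is an instance over a fixed finite set $\Lambda$ of cost functions on
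$D^*$. This set contains the restrictions of the relations of $\Gamma$ to products
of parts, the parts, and the one-element unary relations. For each part $L$ and
$a \in L$, it also contains the function that is $1$ on $a$, $0$ on the rest of $L$,
and $\infty$ elsewhere. Weights are expressed by repeating these functions.

We check the condition of Fact~\ref{valued}. In an instance over $\Lambda$ with a
finite minimum, each variable that occurs in the sum is confined to one part. Take
these variables as hypotheses, the underlying constraints of $\Gamma$ as the theory,
and $M=\emptyset$. Take the unary costs as weights, with a large weight on each value
excluded by a part or a one-element relation. This shows that the minimizers form an
optimal relation on these variables, and are preserved by $c$. The set on which a
function of $\Lambda$ is finite is itself a relation of $\Lambda$, and is preserved
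for the same reason. The minimum can therefore be computed in polynomial time.
\end{proof}

\section{Conclusions}

We have classified the compilability of constraint satisfaction, of finding
explanations, and of weighted abduction, for all finite languages over finite
domains. For the existence of explanations, the classification covers cores. No
intermediate case occurs: either the remaining problem is polynomial, or the varying
part can simulate the input of an arbitrary nondeterministic circuit.

For the problems without weights, the proofs also say what preprocessing is good
for. It succeeds when the hard choices can be copied from models found in advance,
without disturbing what the observations require. Unless \collapse, no other
polynomial-size representation makes any further language tractable for these
problems. This is a worst-case statement about languages, and a particular theory
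over a blocked language may well have a useful compilation.

Some questions remain open. We have not classified Existence for languages that are
not cores, where Example~\ref{noncore} shows that a different criterion is needed.
We have not shown that the criterion for Penalization is decidable. Finally,
Lemma~\ref{absorb} uses the fact that a manifestation fixes the value of its
variable, and our reductions use the fact that a hypothesis is always fully assigned.
Disjunctive manifestations, and hypotheses that can only be assumed or left open, are
not covered in general.

\end{document}
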